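# Compressive sensing by folding without distortion

Claude

*Autonomous unpublished manuscript*

## Abstract

An $n$-pixel image can be compressed by cutting it into equal tiles and superimposing them on a small sensor array, or by folding it like a map. Grant and Indyk showed that if the image is first randomly distorted, then $O(k\log n)$ sensors suffice for $k$-sparse recovery with the $\ell_\infty/\ell_1$ guarantee. They noted that no such guarantee was known without the distortion.

We analyze the undistorted construction for $k$ between a large constant and a small power of $n$. Estimating any given pixel with constant probability takes $\Theta(k^2\log^2 n)$ sensors with square arrays, but only $\Theta(k\log k\log^2 n)$ with rectangular ones. For recovering a whole real-valued image, our upper and lower bounds differ by a factor of $O(\log k)$. In particular, plain folding achieves the $\ell_\infty/\ell_1$ guarantee with $O(k\log k\log^3 n)$ sensors, and no undistorted scheme achieves it with $O(k\log n)$. The lower bounds allow any number of arrays, any integer side lengths, and any recovery algorithm.

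## 1 Introduction

A compressive camera records a short linear sketch of an $n$-pixel image $x$ in place of the image itself [CRT06, Don06]. From the sketch, one wants to compute an estimate $x^*$ with

$$\|x-x^*\|_\alpha\le C\cdot \mathrm{Err}_k^\beta(x)/k^{1/\beta-1/\alpha}. \tag{1}$$

Here $1\le\beta\le\alpha\le\infty$, the factor $C\ge1$ is a constant, and $\mathrm{Err}_k^\beta(x)$ is the $\ell_\beta$ distance from $x$ to the nearest $k$-sparse vector. This is the $\ell_\alpha/\ell_\beta$ guarantee.

Two sketches are especially easy to build. *Wrapping* cuts the image into tiles of the size of the sensor array and adds the tiles together. *Folding* does the same, but reflects alternate tiles. Several arrays of different sizes are used at once. Designs of this kind have been proposed for object tracking and star tracking [UGN+09, TAN10, GIPR11].

The analysis in [GIPR11] assumes that the image consists of distinguishable objects, and it permutes small pieces of the image before wrapping. Grant and Indyk [GI13] pointed out that it was unknown whether the original construction satisfies (1). They obtained the $\ell_\infty/\ell_1$ guarantee for a modified construction, in which each array receives its own random affine distortion of the image. It uses $O(k)$ sensors to estimate a given pixel and $O(k\log n)$ to estimate all pixels. This leaves open what can be done without distortion.

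### 1.1 Our Contribution

We show that the undistorted construction does support sparse recovery, that its cost depends strongly on the shapes of the arrays, and that distortion is necessary for the bounds of [GI13].

Assume that $k_0\le k\le n^c$, where $c>0$ is a small absolute constant and $k_0$ depends only on $C$. Put

$$\tau=\frac{\log n}{\log(k\log n)}.$$

The table gives the number of sensors needed for error $C\cdot\mathrm{Err}^1_k(x)/k$, with success probability $2/3$ on each fixed real-valued image (Theorems 2.6, 2.8 and 3.1).

| Arrays | One pixel | All pixels, lower bound | All pixels, upper bound |
|---|---|---|---|
| square | $\Theta(k^2\log^2n)$ | $\Omega(\tau k^2\log^2n)$ | $O(\tau k^2\log k\log^2n)$ |
| rectangular | $\Theta(k\log k\log^2n)$ | $\Omega(\tau k\log k\log^2n)$ | $O(\tau k\log^2k\log^2n)$ |

Note that $\tau\log k\le\log n$. For fixed $k\ge k_0$, the cost of recovering all pixels is $\Theta(\log^3n/\log\log n)$. For growing $k$, we do not close the gap of $\log k$. We prove two further results in the same range of $k$.

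- For nonnegative images, rectangular arrays recover all pixels with $O(k\log^2k\log^2n)$ sensors (Theorem 2.10). The one-pixel lower bounds still hold for these images.
- The upper bounds extend to every $\ell_\alpha/\ell_1$ guarantee, with $C=5$, and square arrays need $\Omega(k^2)$ sensors for each of these guarantees. For fixed $\beta>1$, even rectangular arrays need $n^{\Omega(1)}$ sensors (Corollary 2.11 and Theorem 3.6).

All the upper bounds can be achieved by folding alone, with evenly spaced creases. These maps are 1-Lipschitz. A single such map is far from a universal hash function, because pixels in a common row or column collide too often. We add and subtract readings from arrays of $O(\log k)$ aspect ratios so that the excess collisions cancel exactly.

The lower bounds come from a signal that has a unit spike, has $\ell_1$ norm $O(1+Q/\log n)$, and is invisible to *every* period up to $Q$. We build it from a short inclusion–exclusion formula for divisibility (Lemma 3.4).

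### 1.2 Related work

Hashing modulo a random prime is classical [KR87]. In one dimension, sums over residue classes underlie the CR-precis sketch [GM07] and Iwen's sparse Fourier algorithms [Iwe10]. Our one-pixel upper bound for square arrays is a direct application of that technique. Bailey, Iwen and Spencer [BIS12] optimize the moduli within a design based on incoherence, and [FC26] bounds from below the number of candidates produced by a particular Chinese remainder decoder. Our lower bounds restrict neither the moduli nor the decoder.

The signed sum in Section 2.3 is Smolyak's formula from numerical analysis [Smo63], in the form called the combination technique [GSZ92]. Here it is applied to collision indicators. Sketches that hash the two coordinates of a key separately appear in [KY18]. The locality-preserving hash functions of [LS96, IMRV97] also fold their input, but they space the creases randomly, and [IMRV97] also uses a random rotation.

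Section 3 borrows standard devices from number theory: the near-orthogonality of Farey frequencies, which underlies the large sieve, decomposition by the largest prime factor, and Rankin's counting trick.

### 1.3 Notation

Let $[N]=\{0,\dots,N-1\}$ and $n=N^2$. An image is a real function on $[N]^2$, and $v\otimes v'$ is the image $(s,t)\mapsto v(s)v'(t)$. We write $\mu=\mathrm{Err}_k^1(x)/k$. The *head* of $x$ is a set of $k$ pixels of largest absolute value, and the *tail* is its complement. Logarithms are natural unless a base is shown.

The letter $p$ denotes a prime. We use Chebyshev's estimates (see [RS62]). There is a constant $c_0>0$ such that, for $y\ge2$, the interval $(y,2y]$ contains at least $c_0y/\log y$ primes. There are at most $2y/\log y$ primes up to $y$, so $\vartheta(y):=\sum_{p\le y}\log p\le 2y$.

## 2 Compressive sensing via undistorted folding

Throughout this section, $n$ is sufficiently large and $2\le k\le n$. When a proof replaces $k$ by $2k$ or $3k$, we may assume $k\le n/3$, since otherwise a single $N\times N$ array meets the stated bound.

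### 2.1 Arrays and schemes

**Definition 2.1.** Let $a\ge1$ and $\rho$ be integers. The *wrap* of width $a$ and offset $\rho$ maps $t$ to $(t+\rho)\bmod a$. The *fold* maps $t$ to $\min(r,2a-1-r)$, where $r=(t+\rho)\bmod 2a$. An $a\times b$ *array* is a pair $(f,g)$ of wraps or folds, of widths $a$ and $b$. It has $ab$ sensors, and sensor $(i,j)$ reads the sum of $x_{(s,t)}$ over all pixels with $f(s)=i$ and $g(t)=j$.

Both maps of width $a$ are $2a$-periodic.

**Definition 2.2.** A *scheme* is a random list of arrays, chosen independently of the image, together with a decoder. The decoder computes $x^*$ in any way from the readings and the random choices. The *size* of the scheme is its maximum total number of sensors. The scheme is *square* if all its arrays have $a=b$.

A scheme has the *$\ell_\alpha/\ell_\beta$ guarantee* if, for every $x$, inequality (1) holds with probability at least $2/3$. It has the *pixel guarantee* if $\Pr[|x^*_P-x_P|\le C\mu]\ge2/3$ for every $x$ and every pixel $P$.

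### 2.2 Collisions in one dimension

Let $J=\lceil\log_2(20k)\rceil$ and $B=\lceil C_1\log n\rceil$, where $C_1$ is a sufficiently large absolute constant. Let $\mathcal P_i$ be the set of primes in $(2^iB,2^{i+1}B]$. A *level-$i$ map* is a fold whose width $p$ is uniform in $\mathcal P_i$ and whose offset is uniform in $[p]$. Everything below also holds with wraps in place of folds.

We bound the collision probabilities at all levels together. Bounding each level separately would cost an extra factor of $\log k$ in Theorem 2.6.

**Lemma 2.3.** *Let $f_i$ be a level-$i$ map for $0\le i\le J$. For distinct $t,t'\in[N]$,*

$$\sum_{i=0}^J2^i\Pr[f_i(t)=f_i(t')]\le1.$$

*Proof.* A collision at width $p$ requires either $p\mid t-t'$ or $2\rho\equiv-1-t-t'\pmod{2p}$. The second condition holds for at most one $\rho\in[p]$. Let $\omega_i$ be the number of primes in $\mathcal P_i$ that divide $t-t'$. Then

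$$2^i\Pr[f_i(t)=f_i(t')]\le\frac{\omega_i\log(2^iB)}{c_0B}+\frac1B.$$

The sets $\mathcal P_i$ are disjoint, so $\sum_i\omega_i\log(2^iB)\le\log|t-t'|\le\log N$. The sum in the lemma is thus at most $(c_0^{-1}\log N+J+1)/B$. This is at most $1$ for large $C_1$. $\square$

### 2.3 Recovery guarantees for one pixel

**Definition 2.4.** Choose $f_0,\dots,f_J,g_0,\dots,g_J$ independently, with $f_i$ and $g_i$ of level $i$. A *rectangular round* consists of the $2J+1$ arrays $(f_i,g_j)$ with $i+j\in\{J-1,J\}$. Let $y_{ij}(P)$ be the reading of the sensor of $(f_i,g_j)$ that receives the pixel $P$. The round's estimate of $x_P$ is

$$\tilde x_P=\sum_{i+j=J}y_{ij}(P)-\sum_{i+j=J-1}y_{ij}(P). \tag{2}$$

A *square round* consists of the single array $(f_J,f_J)$. Its estimate $\tilde x_P$ is the reading of the sensor that receives $P$.

The next lemma plays the role that universality plays in [GI13].

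**Lemma 2.5.** *In either kind of round, $\tilde x_P=x_P+\sum_{P'\ne P}\kappa(P,P')x_{P'}$, where the coefficients are integers and $\mathbb E|\kappa(P,P')|\le1/(10k)$.*

*Proof.* In a square round, $\kappa(P,P')$ is a collision indicator. Apply Lemma 2.3 to a coordinate in which $P$ and $P'$ differ. This gives $\mathbb E\kappa\le2^{-J}$.

In a rectangular round, write $P=(s,t)$ and $P'=(s',t')$. Let $F_i$ and $G_j$ be the indicators of $f_i(s)=f_i(s')$ and $g_j(t)=g_j(t')$. The coefficient of $x_{P'}$ in (2) is

$$\kappa=\sum_{i+j=J}F_iG_j-\sum_{i+j=J-1}F_iG_j.$$

If $t=t'$, then every $G_j$ is $1$, and the sums cancel to leave $\kappa=F_J$. This equals $1$ when $P'=P$ and has expectation at most $2^{-J}$ otherwise. The case $s=s'$ is symmetric. If both coordinates differ, independence and Lemma 2.3 give

$$\mathbb E|\kappa|\le2^{1-J}\Big(\sum_i2^i\,\mathbb EF_i\Big)\Big(\sum_j2^j\,\mathbb EG_j\Big)\le2^{1-J}\le\frac1{10k}.\qquad\square$$

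**Theorem 2.6.** *Either kind of round satisfies $\Pr[|\tilde x_P-x_P|\le\mu]\ge4/5$ for all $x$ and $P$. A square round has size $O(k^2\log^2n)$, and a rectangular round has size $O(k\log k\log^2n)$.*

*Proof.* We follow the head and tail argument of [CM04]. The coefficients are integers, so $\Pr[\kappa(P,P')\ne0]\le1/(10k)$. Hence, with probability at least $9/10$, no head pixel other than $P$ contributes to $\tilde x_P$. The expected absolute contribution of the tail pixels other than $P$ is at most $\mu/10$. By Markov's inequality, it exceeds $\mu$ with probability at most $1/10$.

The two sizes are at most $(2^{J+1}B)^2$ and $(2J+1)2^{J+2}B^2$, respectively. $\square$

### 2.4 Recovery guarantees for the whole image

Call a round *good* for $P$ if $|\tilde x_P-x_P|\le\mu$. By Hoeffding's inequality, more than half of $T$ independent rounds are good, except with probability $e^{-T/6}$. So, for any set $Z$ of pixels chosen independently of the rounds, medians over $O(1+\log|Z|)$ rounds estimate all of $Z$ to within $\mu$ with probability $0.99$.

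When $k$ is small, it pays to compute a shortlist $Z$ first. The following lemma is proved in the appendix.

**Lemma 2.7.** *Let $k\le2\log n$. From $T=O(\log n/\log\log n)$ rounds of either kind, one can compute a set $Z$ such that, with probability at least $0.9$, we have $|Z|\le k^{O(T)}$ and $Z$ contains every pixel with $|x_P|>2\mu$.*

**Theorem 2.8.** *The $\ell_\infty/\ell_1$ guarantee with $C=1$ is achieved by a square scheme of size $O(\tau k^2\log k\log^2n)$, and by a scheme of size $O(\tau k\log^2k\log^2n)$.*

*Proof.* We show that $O(\tau\log k)$ rounds suffice. If $k\ge\log n$, then $\tau\log k\ge\frac12\log n$, and we take $Z=[N]^2$.

Otherwise $\tau=\Theta(\log n/\log\log n)$. Compute $Z$ by Lemma 2.7, estimate its pixels from $O(\tau\log k)$ new rounds, and output $0$ elsewhere. With probability greater than $2/3$, every error is at most $2\mu$. Running the scheme with $2k$ in place of $k$ reduces this to $\mu$. $\square$

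The last two results of this section use a standard observation.

**Fact 2.9.** *Suppose that $\mathrm{Err}^1_k(z)\le k\mu$ and $\|z^*-z\|_\infty\le\mu$. If $s$ is not among the $2k$ coordinates where $|z^*|$ is largest, then $|z_s|\le3\mu$.*

*Proof.* At most $2k$ entries of $z$ exceed $\mu$ in absolute value. So among $s$ and the $2k$ selected coordinates, one has $|z|\le\mu$ and hence $|z^*|\le2\mu$. It follows that $|z_s^*|\le2\mu$. $\square$

**Theorem 2.10.** *For nonnegative images, the $\ell_\infty/\ell_1$ guarantee with $C=1$ is achieved by a scheme of size $O(k\log^2k\log^2n)$.*

*Proof.* The marginal $z_s=\sum_tx_{(s,t)}$ satisfies $\mathrm{Err}_k^1(z)\le k\mu$. Take $O(\log n)$ independent arrays, each pairing a level-$J$ map with a map of width $1$. They have $O(k\log^2n)$ sensors in total. By Lemma 2.3 and the argument of Theorem 2.6, medians estimate all of $z$ to within $\mu$ with probability $0.99$.

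Keep the $2k$ values of $s$ selected by Fact 2.9, and do the same for $t$. Let $Z$ be the product of these two sets. By nonnegativity, every pixel outside $Z$ has value at most $3\mu$, and we output $0$ there. Since $|Z|\le4k^2$, a further $O(\log k)$ rectangular rounds estimate all of $Z$. Finally, replace $k$ by $3k$. $\square$

**Corollary 2.11.** *The size bounds of Theorems 2.8 and 2.10 hold for every $\ell_\alpha/\ell_1$ guarantee, with $C=5$.*

*Proof.* Suppose $\|x^*-x\|_\infty\le\mu$, and keep only the $2k$ entries of $x^*$ of largest absolute value. The $\ell_\infty$ error is at most $3\mu$ by Fact 2.9. The first $k$ kept positions carry at least the $\ell_1$ mass of the head of $x$, minus $2k\mu$. So the discarded positions carry mass at most $3k\mu$, and the $\ell_1$ error is at most $5k\mu$. Interpolating between the two bounds gives $\ell_\alpha$ error at most $5k^{1/\alpha}\mu$. $\square$

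## 3 Impossibility of Smaller Undistorted Schemes

In this section, $C\ge1$ is any constant, and implied constants may depend on it. We assume that $k_0\le k\le n^c$, where $k_0=k_0(C)$ is sufficiently large. The value $c=1/2000$ works, and we have not optimized it.

**Theorem 3.1.** *A scheme with the pixel guarantee, even for nonnegative images only, has size $\Omega(k\log k\log^2n)$. If it is square, it has size $\Omega(k^2\log^2n)$. For schemes with the $\ell_\infty/\ell_1$ guarantee on all real-valued images, both bounds hold with an additional factor of $\tau$.*

### 3.1 Hiding a spike from all short periods

**Definition 3.2.** A finitely supported $v:\mathbb Z\to\mathbb R$ is *$Q$-invisible* if, for every $q\le Q$, its sum over each residue class modulo $q$ is zero.

Invisibility is preserved by translation. If $v$ is $Q$-invisible, then the image $v\otimes v'$ produces zero readings on every $a\times b$ array with $2a\le Q$. The same holds with the axes exchanged.

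Let $\mathcal F_Q\subset\mathbb R/\mathbb Z$ be the set of fractions with denominator at most $Q$, and let $\hat v(\theta)=\sum_tv(t)e^{2\pi i\theta t}$. By Fourier inversion modulo $q$, the signal $v$ is $Q$-invisible exactly when $\hat v$ vanishes on $\mathcal F_Q$.

We need two lemmas, both proved in the appendix. In both, $Q\ge2$ is an integer.

**Lemma 3.3.** *Let $H\ge Q^4$ be an integer, and let $\phi:\mathcal F_Q\to\mathbb C$ satisfy $\phi(-\theta)=\overline{\phi(\theta)}$. There is a real $u$, supported on $\{1,\dots,H\}$, such that $\hat u=\phi$ on $\mathcal F_Q$ and $\|u\|_\infty\le2\|\phi\|_1/H$.*

**Lemma 3.4.** *Let $\lambda\ge44\log_2Q$. There are integers $c_L$, indexed by the positive integers $L\le e^{10\lambda}$, such that*

$$\sum_{L:\ d\mid L}c_L=1\quad\text{for all }1\le d\le Q,\qquad\text{and}\qquad\sum_L|c_L|\le1+\frac{80Q}\lambda.$$

The saving of a factor $\lambda$ in Lemma 3.4, used once for each axis, gives the factor $\log^2n$ in Theorem 3.1.

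**Proposition 3.5.** *If $44\log_2Q\le\lambda\le Q$, there is a $Q$-invisible $v$, supported in $[0,e^{11\lambda}]$, with $v(0)=1$ and $\|v\|_1\le163\,Q/\lambda$.*

*Proof.* Apply Lemma 3.3 with $H=Q^4$ and with $\phi$ the indicator of $\theta=0$. The resulting $u$ has $\|u\|_1\le2$. Let $u_L$ be its dilate, equal to $u(t)$ at $Lt$ and to zero off the multiples of $L$. If $\theta\in\mathcal F_Q$ has reduced denominator $d$, then $L\theta\in\mathcal F_Q$. Hence $\hat u_L(\theta)=\hat u(L\theta)$ equals $1$ when $d\mid L$ and $0$ otherwise.

Let $\delta_0$ be the unit spike at $0$, and put

$$v=\delta_0-\sum_Lc_Lu_L.$$

By Lemma 3.4, $\hat v$ vanishes on $\mathcal F_Q$ and $\|v\|_1\le3+160Q/\lambda$. Each $u_L$ is supported on positive integers no larger than $Q^4e^{10\lambda}\le e^{11\lambda}$. In particular, $v(0)=1$. $\square$

### 3.2 Proof of Theorem 3.1

Let $\lambda=\lfloor(\log n)/24\rfloor$, and let $R$ be the largest integer with $163^2\cdot2^R\le k/(4C)$. Then $2^R=\Theta(k)$ and $R=\Theta(\log k)$. Our assumptions on $k$ ensure that $44\log_2(2^R\lambda)\le\lambda$ and $e^{11\lambda}<N/2$.

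For $0\le i\le R$, let $v_i$ be given by Proposition 3.5 with $Q=2^i\lambda$. Define the test image

$$w_i=v_i\otimes v_{R-i}.$$

It satisfies $w_i(0,0)=1$ and $C\|w_i\|_1/k\le1/4$.

Say that an $a\times b$ array *sees* $i$ if $2a>2^i\lambda$ and $2b>2^{R-i}\lambda$. An array that does not see $i$ reads zero on $w_i$ and on all its translates within $[N]^2$. Let $D_i$ be the number of arrays in the scheme that see $i$, and let $M$ be the size of the scheme.

**Counting sensors.** Suppose that an array sees $r\ge1$ indices, of which $i$ is the smallest and $i'$ the largest. Then

$$4ab>2^{i'}2^{R-i}\lambda^2\ge2^{r-1}2^R\lambda^2\ge r\,2^R\lambda^2.$$

A square array that sees $R$ has $4a^2>4^R\lambda^2$. Summing over the arrays and taking expectations gives

$$M\ge\frac{2^R\lambda^2}4\sum_{i=0}^R\mathbb ED_i,\qquad\text{and, for square schemes,}\qquad M\ge\frac{4^R\lambda^2}4\,\mathbb ED_R. \tag{3}$$

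It remains to bound each $\mathbb ED_i$ from below.

**One pixel.** Write $w_i=x-x'$, where $x$ and $x'$ are its positive and negative parts. These nonnegative images have values $1$ and $0$ at the origin, and the permitted error for each is at most $1/4$. When $D_i=0$ they produce the same readings, so the decoder fails at the origin on at least one of them. Each failure has probability at most $1/3$. Therefore $\Pr[D_i=0]\le2/3$ and $\mathbb ED_i\ge1/3$. With (3), this proves the first two bounds.

**All pixels.** Let $N'=\lfloor N/2\rfloor$, and consider the translates of $w_i$ by $(z,0)$ for $z\in[N']$. If $z<z'$, the corresponding translates have values $1$ and $0$ at the pixel $(z,0)$. The permitted error is at most $1/4$, so each possible output is correct for at most one translate.

Fix the random choices of the scheme. The readings of an $a\times b$ array depend only on $z\bmod2a$, and they are zero unless the array sees $i$. The decoder therefore succeeds on at most $(2M)^{D_i}$ translates. Let $\gamma$ be the probability that $(2M)^{D_i}>N'/2$. Averaging the success probability over $z$ gives $2/3\le\gamma+(1-\gamma)/2$, so $\gamma\ge1/3$. Thus

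$$\mathbb ED_i\ge\frac{\log(N'/2)}{3\log(2M)}.$$

If $M\ge(k\log n)^3$, both claimed bounds already hold. Otherwise $\mathbb ED_i=\Omega(\tau)$, and (3) completes the proof. $\square$

### 3.3 Other recovery guarantees

Weakening the norm on the left of (1) does not remove the quadratic cost of square arrays. Taking $\beta>1$ makes every undistorted scheme expensive.

**Theorem 3.6.** *Consider a scheme with the $\ell_\alpha/\ell_\beta$ guarantee on all real-valued images.*

1. *If $\beta=1$ and the scheme is square, its size is $\Omega(k^2)$.*
2. *If $\beta>1$ is fixed and $n$ is sufficiently large, its size is $\Omega(n^{(1-1/\beta)/8})$.*

*Proof.* The only correct output for the zero image is zero. Suppose that $v$ is $Q$-invisible, is supported in $[N]$, and satisfies

$$\|v\|_\alpha>C\cdot\mathrm{Err}_k^\beta(v)/k^{1/\beta-1/\alpha}. \tag{4}$$

Then zero is not a correct output for $v\otimes\delta_0$. So, with probability at least $1/3$, some array has $2a>Q$. In each case we construct such a $v$.

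(1) Let $Q=\lfloor k/(100C)\rfloor$, and take the modulated Fejér kernel

$$h(t)=\cos(\pi t/Q)\left(\frac{\sin(\pi t/(2Q))}{\pi t/(2Q)}\right)^2.$$

Its Fourier transform on $\mathbb R$ consists of two triangles, with bases $[-1/Q,0]$ and $[0,1/Q]$. By Poisson summation, its restriction to $\mathbb Z$ has $\hat h=0$ on $\mathcal F_Q$. Also, $h(t)\ge1/2$ for $|t|\le Q/4$, and $\sum_{|t|>Y}|h(t)|\le Q^2/Y$ for every positive integer $Y$.

Let $h_0$ be the truncation of $h$ to $|t|\le Q^4$. Then $|\hat h_0|\le Q^{-2}$ on $\mathcal F_Q$, a set of at most $Q^2$ points. Lemma 3.3 with $H=Q^4$ gives $u$ with $\|u\|_1\le2$ such that $v=h_0-u$ is $Q$-invisible.

The set $\{t:|t|\le k/3\}$ has at most $k$ elements. The $\ell_1$ mass of $v$ is at least $Q/8-2$ on this set, and at most $4Q^2/k+2\le Q/(25C)+2$ off it. For large $k$, the first quantity exceeds $C$ times the second, so Hölder's inequality gives (4). Since $2Q^4<N$, we can translate $v$ into $[N]$. A square array with $2a>Q$ has $\Omega(k^2)$ sensors.

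(2) Put $\epsilon=1-1/\beta$, $H=N-1$ and $Q=\lfloor H^{\epsilon/4}\rfloor$. Lemma 3.3 with $\phi\equiv1$ gives $u$ such that $v=\delta_0-u$ is $Q$-invisible and

$$\mathrm{Err}_k^\beta(v)\le\|u\|_\beta\le2Q^2H^{-\epsilon}\le2H^{-\epsilon/2}<1/C.$$

Since $\|v\|_\alpha\ge1$, inequality (4) holds. The size is at least $Q/2=\Omega(n^{\epsilon/8})$. $\square$

## A Appendix

### A.1 Proof of Lemma 2.7

Let $r=\lceil\log n/\log\log n\rceil$ and $T=4r$. In each array, mark the $K=(2J+2)k$ sensors with the largest absolute readings, or all sensors if there are fewer. Let $Z$ consist of the pixels that land on some marked sensor in at least half of the rounds.

**Large pixels belong to $Z$.** At most $2k$ pixels have $|x_P|>2\mu$. Except with probability $2ke^{-T/6}=o(1)$, more than half of the rounds are good for each of them. In a good round $|\tilde x_P|>\mu$, so some sensor receiving $P$ has absolute reading greater than $\mu/(2J+1)$.

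In any array, at most $k$ sensors receive head pixels, and the absolute readings of the others sum to at most $k\mu$. So at most $K$ sensors exceed this threshold, and all of them are marked. Hence $P\in Z$.

**$Z$ is small.** Call a round *stale* if one of its widths was used on the same axis in an earlier round. A given round is stale with probability at most

$$2T\sum_i\frac1{|\mathcal P_i|}=O\Big(\frac{T\log B}B\Big).$$

This is at most $1/100$ for large $C_1$ and $n$. By Markov's inequality, with probability at least $0.96$ there are at most $T/4$ stale rounds.

In that case, each pixel of $Z$ lands on marked sensors in at least $r$ rounds that are not stale. A sensor determines each coordinate of the pixel modulo the corresponding width, up to two choices. Residues modulo $r$ distinct primes larger than $B$ determine a coordinate, because $B^r\ge n$. So a pixel of $Z$ can be specified by choosing, for each round, either nothing or one of at most $4(2J+1)K$ options. Thus $|Z|\le(1+4(2J+1)K)^T=k^{O(T)}$. $\square$

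### A.2 Proof of Lemma 3.3

The set $\mathcal F_Q$ has at most $Q^2$ points, and any two are at distance at least $Q^{-2}$ in $\mathbb R/\mathbb Z$. Define a matrix indexed by $\mathcal F_Q$:

$$G_{\theta\eta}=\frac1H\sum_{t=1}^He^{2\pi i(\theta-\eta)t}.$$

Its diagonal entries are $1$. Summing the geometric series bounds each other entry in absolute value by $Q^2/(2H)\le1/(2Q^2)$. So $G-I$ has norm at most $1/2$ on $\ell_1$. It follows that $z=G^{-1}\phi$ exists and satisfies $\|z\|_1\le2\|\phi\|_1$.

For $1\le t\le H$, put $u(t)=H^{-1}\sum_\eta z_\eta e^{-2\pi i\eta t}$. Then $\hat u=Gz=\phi$ on $\mathcal F_Q$, and $\|u\|_\infty\le2\|\phi\|_1/H$. By the symmetry of $\phi$, the real part of $u$ has the same two properties. $\square$

### A.3 Proof of Lemma 3.4

For a finite set $E$ of primes, let $W(E)=\sum_{p\in E}\log p$. Let $\chi_E(d)$ be $1$ if all prime factors of $d$ lie in $E$, and $0$ otherwise. We first prove a version of the lemma that ignores multiplicities.

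**Claim.** *For every real $1\le X\le Q$, there are integers $c_E$, indexed by sets with $W(E)\le5\lambda$, such that $\sum_Ec_E\chi_E(d)=1$ for all $1\le d\le X$ and $\sum_E|c_E|\le1+48X/\lambda$.*

*Proof of the claim.* Put

$$\sigma=\log_2Q,\qquad\gamma=\lambda/\sigma\ge44,\qquad b_i=\lambda/i^2+\gamma=\gamma(1+\sigma/i^2).$$

Let $E_0$ be the set of primes with $\vartheta(p)<b_1$, and call all other primes *large*. Then $W(E_0)<b_1\le2\lambda$.

*Signatures.* Given $d$, we cover its large prime factors by blocks $\Gamma_1,\Gamma_2,\dots$, working downwards. At step $i$, let $p_i$ be the greatest large prime factor of $d$ not yet covered, and put $t_i=\lfloor\vartheta(p_i)/b_i\rfloor$. Since $b_i\le b_1$, we have $t_i\ge1$. Let $\Gamma_i$ be the set of large primes $p$ such that $\lfloor\vartheta(p)/b_i\rfloor=t_i$ and, if $i>1$, also $p<\min\Gamma_{i-1}$.

Each block is a run of consecutive primes. By induction, $p_i\in\Gamma_i$, and every large factor still uncovered after step $i$ is smaller than $\min\Gamma_i$. If the process ends after $j\ge0$ steps, call $(t_1,\dots,t_j)$ the *signature* of $d$. The signature determines the blocks.

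Fix a signature of some integer up to $X$. Its blocks are disjoint and decreasing. So an integer $d$ has this signature exactly when its prime factors lie in $E_0\cup\Gamma_1\cup\dots\cup\Gamma_j$ and meet every $\Gamma_i$. By inclusion–exclusion, the indicator of this event is

$$\sum_{I\subseteq\{1,\dots,j\}}(-1)^{j-|I|}\,\chi_{E_0\cup\bigcup_{i\in I}\Gamma_i}(d). \tag{5}$$

Summing (5) over all signatures of integers up to $X$ gives an identity of the required form.

*Weights.* We have $W(\Gamma_i)\le b_i+\log p_i$. Also $p_1\cdots p_j\le Q$, so $j\le\sigma$. Every set in (5) therefore has weight at most

$$2\lambda+\frac{\pi^2}6\lambda+\gamma\sigma+\log Q\le5\lambda.$$

*The number of signatures.* Fix $j\ge1$, and put $r=j-1$. For an integer $d\le X$ whose signature has length $j$, let $y_i=\lfloor\log_2p_i\rfloor$ for $2\le i\le j$. This is a nonincreasing sequence of $r$ nonnegative integers with sum at most $\sigma$.

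Nonincreasing sequences of $r$ nonnegative integers, counted by their sum, have generating function $\prod_{i=1}^r(1-z^i)^{-1}$. For $r\ge1$, take $z=e^{-r/\sigma}$ and use $(1-e^{-y})^{-1}\le1+1/y$. The number of possible sequences $(y_i)$ is then at most

$$z^{-\sigma}\prod_{i=1}^r\frac1{1-z^i}\le e^r\prod_{i=1}^r\Big(1+\frac\sigma{ir}\Big)\le\prod_{i=1}^{j-1}\frac{e\,b_i}\gamma. \tag{6}$$

The final bound also holds for $r=0$.

Now fix the sequence $(y_i)$. Since $\vartheta(p)\le2p$ and $p_1\cdots p_j\le X$, we have

$$1\le t_1\le\frac{2X}{b_1\,2^{y_2+\dots+y_j}},\qquad1\le t_i\le\frac{4\cdot2^{y_i}}{b_i}\quad(2\le i\le j).$$

This leaves at most $2X\cdot4^{j-1}/(b_1\cdots b_j)$ signatures. Multiplying by (6), the number of signatures of length $j$ is at most

$$\frac{2X}{b_j}\Big(\frac{4e}\gamma\Big)^{j-1}\le\frac{2Xj^2}\lambda\,4^{1-j}.$$

Each of them contributes $2^j$ terms, and the empty signature contributes one. Hence

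$$\sum_E|c_E|\le1+\frac{4X}\lambda\sum_{j\ge1}j^22^{1-j}=1+\frac{48X}\lambda.$$

This proves the claim.

**Multiplicities.** Let $e_p=\max(1,\lfloor\log_p(\lambda^2)\rfloor)$. Then $p^{e_p+1}\ge\max(\lambda^2,p^2)$. We have $p^{e_p}\le\lambda^2$ for $p\le\lambda$, and $e_p=1$ for $p>\lambda$. So every set $E$ in the claim satisfies

$$\prod_{p\in E}p^{e_p}\le e^{5\lambda}(\lambda^2)^{2\lambda/\log\lambda}=e^{9\lambda}.$$

Let $m(d)$ be the product of those prime powers in the factorization of $d$ whose exponent exceeds the corresponding $e_p$. Let $\mathcal M=\{m(d):1\le d\le Q\}$. For each $m\in\mathcal M$, take coefficients $c_{m,E}$ from the claim with $X=Q/m$. Then, for all $d\le Q$,

$$1=\sum_{m\in\mathcal M}\sum_Ec_{m,E}\,\mathbf 1\big[m(d)=m\text{ and }\chi_E(d/m)=1\big]. \tag{7}$$

The condition in brackets says that each prime dividing $m$ has the same exponent in $d$ as in $m$, that each other prime $p\in E$ has exponent at most $e_p$, and that no further prime divides $d$. Writing $\omega$ for the number of distinct prime factors, its indicator is therefore

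$$\sum_{\substack{h\mid m\\ h\text{ squarefree}}}(-1)^{\omega(h)}\,\mathbf 1\Big[d\ \Big|\ \frac mh\prod_{p\in E,\ p\nmid m}p^{e_p}\Big].$$

This sum has $2^{\omega(m)}$ terms, and each tests whether $d$ divides an integer of size at most $Qe^{9\lambda}\le e^{10\lambda}$. Substituting it into (7) and collecting terms defines the coefficients $c_L$.

To bound them, let $S=\sum_{m\in\mathcal M}2^{\omega(m)}/m$. Since $\lambda\ge44$,

$$S\le\prod_p\Big(1+2\sum_{i>e_p}p^{-i}\Big)\le\exp\Big(4\sum_p\min(\lambda^{-2},p^{-2})\Big)\le\exp\Big(\frac4\lambda+\frac4{\lambda-1}\Big)\le1+\frac{12}\lambda.$$

Finally, separate the term $m=1$ and use $1\le Q/m$ for the others. This gives

$$\sum_L|c_L|\le\sum_{m\in\mathcal M}2^{\omega(m)}\Big(1+\frac{48Q}{m\lambda}\Big)\le1+Q(S-1)+\frac{48QS}\lambda\le1+\frac{80Q}\lambda.\qquad\square$$
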